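# A Short Proof of the Complexity Bound for the Dynamic Sample Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Byrd, Chin, Nocedal and Wu on gradient methods with growing samples. The objective is smooth and uniformly convex, the sampled gradients have bounded variance, the steplength is $1/L$, and the sample size grows geometrically. We start from a one-step inequality of Friedlander and Schmidt, which we rederive, and show that the larger of two quantities, the expected optimality gap and the sampling noise level, contracts at every iteration. Linear convergence in expectation, with its explicit constants, is read off from this fact. When the growth rate is matched to the condition number, the $O(1/\epsilon)$ bound on total work follows from the size of the last sample alone. The companion result for deterministic gradient errors is also proved.

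## 1 Introduction

A mini-batch gradient method has two sources of error: the distance that remains to the solution, and the noise in the sampled gradient. Gradient steps reduce the first, and larger samples reduce the second. Byrd, Chin, Nocedal and Wu [2] showed that the two can be reduced together at low cost. For smooth, uniformly convex problems with bounded gradient variance, geometrically growing samples give linear convergence in expectation [2, Theorem 4.2]. For a suitable growth rate, accuracy $\epsilon$ then costs $O(1/\epsilon)$ gradient evaluations [2, Corollary 4.3].

The standard proofs [1, 2] bound the effect of one step, propose an envelope $C\rho^k$, and verify it by induction. They then solve for the number of iterations with logarithms and convert that number back into a count of samples.

In this paper we follow a single quantity, the larger of the two errors. It contracts in one step, and the constants $C$ and $\rho$ appear as its initial value and its contraction factor. No envelope has to be proposed and verified, and the work is bounded without computing the number of iterations. The one-step inequality and the final constants are known. Our contribution is the shorter path between them, and Section 5 compares it with earlier arguments.

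Section 2 derives the two facts we need about the objective, and Section 3 the one fact we need about sampling. Section 4 proves the three complexity results of [2], under the numbers they have there.

## 2 Preliminaries

Let $J:\mathbb{R}^m\to\mathbb{R}$ be twice continuously differentiable, and suppose that there are constants $0<\lambda\le L$ such that

$$\lambda\|d\|^2\le d^T\nabla^2J(w)\,d\le L\|d\|^2\qquad\text{for all } w,d. \tag{2.1}$$

All norms are Euclidean. The function $J$ has a unique minimizer $w_*$, and we write

$$\Delta(w)=J(w)-J(w_*)\ge 0 .$$

By Taylor's theorem, $J(w+d)-J(w)$ lies between the values of $\nabla J(w)^Td+\frac c2\|d\|^2$ at $c=\lambda$ and $c=L$. With the squares completed, this reads

$$\frac{\|\nabla J(w)+\lambda d\|^2-\|\nabla J(w)\|^2}{2\lambda}\;\le\; J(w+d)-J(w)\;\le\;\frac{\|\nabla J(w)+Ld\|^2-\|\nabla J(w)\|^2}{2L}. \tag{2.2}$$

On the left, take $d=w_*-w$ and drop the first square. On the right, take $d=-g/L$, where $g$ is any vector. We obtain

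$$\|\nabla J(w)\|^2\ge 2\lambda\,\Delta(w), \tag{2.3}$$

$$\Delta(w-g/L)\le\Delta(w)+\frac{\|g-\nabla J(w)\|^2-\|\nabla J(w)\|^2}{2L}. \tag{2.4}$$

## 3 The Dynamic Batch Gradient Method

Suppose that $\nabla J(w)=\mathbb{E}_i[\nabla\ell(w;i)]$, where $\ell(w;i)$ is the loss at a random data point $i$. From a given point $w_0$, the method generates

$$w_{k+1}=w_k-\frac1L\,g_k,\qquad g_k=\frac1{n_k}\sum_{i\in\mathcal S_k}\nabla\ell(w_k;i). \tag{3.1}$$

The sample $\mathcal S_k$ is drawn afresh once its size $n_k$ has been chosen. It consists either of independent draws or of uniform draws without replacement from a finite training set. As in [2], we assume that there is a constant $\omega$ such that

$$\|\mathrm{Var}(\nabla\ell(w_k;i))\|_1=\mathbb{E}_i\|\nabla\ell(w_k;i)-\nabla J(w_k)\|^2\le\omega\qquad\text{for all } w_k. \tag{3.2}$$

Then the usual bound for a sample mean holds:

$$\mathbb{E}\big[\|g_k-\nabla J(w_k)\|^2\,\big|\,w_k,n_k\big]\le\frac{\omega}{n_k}. \tag{3.3}$$

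To see this, put $\xi_i=\nabla\ell(w_k;i)-\nabla J(w_k)$ and expand $\|\sum_{i\in\mathcal S_k}\xi_i\|^2$. Each of the $n_k$ diagonal terms has mean at most $\omega$. The cross terms have mean zero for independent draws. Without replacement their mean is nonpositive, because the $\xi_i$ sum to zero over the training set, so that $\sum_{i\ne j}\xi_i^T\xi_j=-\sum_i\|\xi_i\|^2$.

If a prescribed size exceeds that of a finite training set, the whole set may be used instead. The gradient error is then zero, and the bounds below remain valid.

## 4 Complexity of the Method

The two parts of this section are independent. The main result is in the second.

### 4.1 The Deterministic Case

We first consider gradient errors that are small relative to the approximate gradient. Here $g_k$ need not come from a sample.

**Theorem 4.1** *Suppose that (2.1) holds. Let $\theta\in(0,1)$, let $w_{k+1}=w_k-\frac{1-\theta}{L}g_k$, and put*

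$$\beta=\frac{(1-\theta)^2}{2(1+\theta)^2},\qquad r=1-\frac{2\beta\lambda}{L}.$$

*At any iteration where*

$$\|g_k-\nabla J(w_k)\|\le\theta\|g_k\|, \tag{4.1}$$

*we have $\Delta(w_{k+1})\le r\Delta(w_k)$. If (4.1) holds for all $k$, then $w_k\to w_*$, we have $\Delta(w_k)\le\epsilon$ whenever $k\ge\frac{L}{2\beta\lambda}\log(\Delta(w_0)/\epsilon)$, and*

$$\|g_k\|^2\le\frac{2L\,\Delta(w_0)}{(1-\theta)^2}\,r^k. \tag{4.2}$$

**Proof.** Condition (4.1) gives $\nabla J(w_k)^Tg_k\ge(1-\theta)\|g_k\|^2$ and $\|\nabla J(w_k)\|\le(1+\theta)\|g_k\|$. Apply (2.4) with $g=(1-\theta)g_k$ and expand the square. These two inequalities and (2.3) then yield

$$\Delta(w_k)-\Delta(w_{k+1})\;\ge\;\frac{(1-\theta)^2}{2L}\|g_k\|^2\;\ge\;\frac\beta L\|\nabla J(w_k)\|^2\;\ge\;\frac{2\beta\lambda}{L}\Delta(w_k), \tag{4.3}$$

which is the first claim.

If (4.1) always holds, then $\Delta(w_k)\le r^k\Delta(w_0)\le e^{-2\beta\lambda k/L}\Delta(w_0)$, which gives the iteration bound. The first inequality in (4.3), with $\Delta(w_{k+1})\ge0$, gives (4.2). Finally, (2.2) at $w=w_*$ shows that $\frac\lambda2\|w_k-w_*\|^2\le\Delta(w_k)\to0$. $\square$

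This implies [2, Theorem 4.1], which has $\beta$ in place of $2\beta$, and $L^2/\lambda$ in place of the factor $L$ in (4.2).

### 4.2 Stochastic Analysis

We return to iteration (3.1), with $n_k\ge a^k$. By (2.3), the squared gradient is at least $2\lambda$ times the optimality gap, while by (3.3) the mean squared gradient error is at most $\omega/a^k$. This suggests comparing the gap with the noise level $\omega/(\lambda a^k)$, and we define

$$V_k=\max\Big\{\mathbb{E}[\Delta(w_k)],\ \frac{\omega}{\lambda a^k}\Big\}. \tag{4.4}$$

**Theorem 4.2** *Suppose that (2.1) and (3.2) hold, and that $n_k\ge a^k$ for all $k$, where $a>1$. Then iteration (3.1) satisfies $V_{k+1}\le\rho V_k$, and hence*

$$\mathbb{E}[J(w_k)-J(w_*)]\le C\rho^k\qquad\text{for all } k, \tag{4.5}$$

*where*

$$\rho=\max\Big\{1-\frac{\lambda}{2L},\ \frac1a\Big\}<1,\qquad C=V_0=\max\Big\{J(w_0)-J(w_*),\ \frac\omega\lambda\Big\}. \tag{4.6}$$

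**Proof.** Substitute (2.3) in (2.4), take expectations, and use (3.3):

$$\mathbb{E}[\Delta(w_{k+1})]\;\le\;\Big(1-\frac\lambda L\Big)\mathbb{E}[\Delta(w_k)]+\frac{\lambda}{2L}\cdot\frac{\omega}{\lambda a^k}\;\le\;\Big(1-\frac{\lambda}{2L}\Big)V_k .$$

This bounds the first entry of $V_{k+1}$. The second entry is at most $V_k/a$, by (4.4). $\square$

Theorem 4.2 of [2] asserts (4.5) with $\rho=\max\{1-\lambda/(4L),1/a\}$ and $C=\max\{J(w_0)-J(w_*),2\omega/\lambda\}$. Neither constant is smaller than its counterpart in (4.6), so that theorem follows in full.

To bound the work, we note that the last sample has size $O(C/\epsilon)$ and that the earlier ones are geometrically smaller.

**Corollary 4.3** *Suppose that (2.1) and (3.2) hold, and let $n_k=\lceil a^k\rceil$, where $a=(1-\frac{\sigma\lambda}{4L})^{-1}$ and $0<\sigma\le2$. For every $\epsilon>0$, iteration (3.1) reaches a point $w_K$ with $\mathbb{E}[J(w_K)-J(w_*)]\le\epsilon$ after at most*

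$$\frac{8LC}{\sigma\lambda\epsilon}$$

*evaluations of the gradients $\nabla\ell(w;i)$. If each evaluation costs $O(m)$ and $\sigma$ is fixed, the total work is*

$$O\Big(\frac{Lm}{\lambda\epsilon}\max\Big\{J(w_0)-J(w_*),\ \frac\omega\lambda\Big\}\Big). \tag{4.7}$$

**Proof.** Here $\rho=1/a$. Let $K$ be the first index with $Ca^{-K}\le\epsilon$, so that $w_K$ has the required accuracy by (4.5). If $K=0$, no work is done. Otherwise $a^{K-1}<C/\epsilon$, and

$$\sum_{k<K}n_k\;\le\;2a^{K-1}\big(1+a^{-1}+a^{-2}+\cdots\big)\;<\;\frac{2C}{(1-1/a)\,\epsilon}\;=\;\frac{8LC}{\sigma\lambda\epsilon}.\qquad\square$$

The range $0<\sigma\le2$ contains the range $0<\sigma\le1$ used in the proof of [2, Corollary 4.3]. The factor $2$ in the last display pays for rounding the sample sizes to integers, which is not done there.

## 5 Related Work

Inequality (2.3) goes back to Polyak [8]; Karimi, Nutini and Schmidt [6] describe its use in short proofs of linear convergence. The combination of (2.3) and (2.4) is Lemma 2.1 of Friedlander and Schmidt [3], and Section 2 is their derivation written as one two-sided bound. They go on to unroll the recursion and estimate the resulting convolution, obtaining rates for general error sequences with unspecified constants. Our proof of Theorem 4.1 is a condensed form of the one in [2], with (2.3) replacing a weaker bound.

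Bottou, Curtis and Nocedal [1, Theorems 5.1 and 5.3] treat more general steplengths and gradient estimates. For unbiased gradients and steplength $1/L$, their constants are those of (4.6). Like [2], they verify the envelope $C\rho^k$ by induction and count the work through a logarithmic formula for the number of iterations. Jofré and Thompson [7] use such a count in a setting with multiplicative noise.

The shortest earlier route that we know combines the lemma of [3] with the induction and the work count of [1]. We keep the lemma and shorten the other two stages. The display in the proof of Theorem 4.2 carries the arithmetic of the induction step, but it involves no induction hypothesis, no power of $\rho$ and no constant $C$. The work count reduces to the inequality $a^{K-1}<C/\epsilon$. Since the earlier proofs are not long, the saving is modest, and we claim no new rate.

Taking a maximum of Lyapunov functions is a standard device for interconnected systems in control theory [5], and we have borrowed it from there. Sontag [9] studies perturbed gradient methods from the viewpoint of that theory. In stochastic optimization, Jastrzębski [4] analyzes an adaptive sampling method through a weighted *sum* of the optimality gap and a variance tolerance. For the present theorem the maximum is the better choice. A sum starts above $J(w_0)-J(w_*)$ whenever there is noise, so its contraction does not give the constant $C$ of (4.6) when the initial gap dominates. We are not aware of an earlier use of (4.4) for this theorem.

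## 6 Final Remarks

We have derived the convergence and complexity bounds of [2] for geometrically growing samples from the contraction of one quantity. This also accounts for the two maxima in the statement of the theorem: $C$ is the larger of the two initial errors, and $\rho$ is the slower of the two rates.

The proof of Theorem 4.2 uses only (2.3), (2.4) and the bound $\mathbb{E}\|g_k-\nabla J(w_k)\|^2\le\omega a^{-k}$. As in [3], it therefore applies to biased gradient estimates that satisfy this bound. Like the theorem it reproves, it concerns a prescribed rate of growth, and does not cover the adaptive variance test of [2, Algorithm 3.1].
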